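\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Hermite's constant and the Littlewood-Offord problem for quasi-norms}
\author{Claude}
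\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be a centrally symmetric star body, and suppose that for every hyperplane through the origin, at least $k$ of the vectors $v_1,\dots,v_n$ lie at $K$-distance at least $1$ from it. We ask for the largest possible value of
\[
\sup_{x\in\R^d}\p\Big(\sum_{j=1}^n\pm v_j\in x+RK\Big),
\]
where the signs are independent and uniform, $d$ and $R$ are fixed, and $k\to\infty$. For $R<1$ this value is at most $(1+o(1))(2\gamma_d/\pi k)^{d/2}$, where $\gamma_d$ is Hermite's constant, and for $d\le7$ the bound is sharp for every $K$. For $R\le1/2$ and every $d$, the value is $(1+o(1))(2\beta_d/\pi k)^{d/2}$, where $\beta_d$ is defined by an extremal problem on $\Z^d$ that does not involve $K$. We show that $\beta_d$ has order $d$ and that $19/10\le\beta_8<\gamma_8=2$. For $2\le d\le7$ and $R\le1/2$, nearly extremal families are close to linear images of systems of minuscule weights.
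\end{abstract}


\maketitle

\section{Introduction}
\subsection{Background}\label{sec background}
By a \emph{star body} we mean a compact set $K\subseteq\R^d$ which contains a neighbourhood of the origin and satisfies $tK\subseteq K$ for all $t\in[-1,1]$. Thus our star bodies are centrally symmetric, and $\|x\|_K=\inf\{t>0\mid x\in tK\}$ is a quasi-norm. Let $V=\{v_1,\dots,v_n\}$ be a family of vectors in $\R^d$, with repetitions allowed, and let $\eta_1,\dots,\eta_n$ be independent copies of a real random variable $\eta$. For $R\ge0$, put
\[
X_V=\sum_{j=1}^n\eta_jv_j,\qquad \rho_R^K(X_V)=\sup_{x\in\R^d}\p\big(X_V\in x+RK\big).
\]

Suppose for now that the $\eta_j$ are uniform signs. If $K=[-1,1]$, $R<1$, and at least $k$ of the $v_j$ have norm at least $1$, then a theorem of Erd\H os~\cite{Erd45} gives the best possible bound
\begin{equation}\label{erdos}
\rho_R^K(X_V)\le2^{-k}\binom{k}{\lfloor k/2\rfloor}=(1+o(1))\Big(\frac2{\pi k}\Big)^{1/2}.
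\end{equation}
Kleitman's argument~\cite{Kle70} extends this to all normed spaces. For Euclidean balls of any fixed radius $R$ and dimension, Frankl and F\"uredi~\cite{FF88} showed that the asymptotic value is multiplied by $\lfloor R\rfloor+1$. In all these results, equal vectors are asymptotically extremal, so the dimension is invisible in the answer.

The dimension appears once the vectors are required to span $\R^d$ robustly. Suppose that for every hyperplane $H$, at least $k$ of the $v_j$ lie at distance at least $1$ from $H$. Then the small ball probability is $O(k^{-d/2})$. This goes back to Hal\'asz~\cite{Hal77}, and was proved in this form by Tao and Vu~\cite[Theorem~1.4]{TV12}. Friedland, Giladi and Gu\'edon~\cite[Theorem~2.1]{FGG15} obtained a version for quasi-norms, stated as an inverse theorem: if $\rho_R^K(X_V)$ exceeds a threshold of order $k^{-d/2}$, then all but $k$ of the vectors are near a hyperplane. Their threshold contains a factor $d^{d/2}$, and both the threshold and the distance involve geometric parameters of $K$. In view of~\eqref{erdos}, this suggests the following question.

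\medskip
\begin{center}
\emph{If small balls and distances to hyperplanes are measured in the same quasi-norm,\\ what is the best constant in front of $k^{-d/2}$, and does it depend on the quasi-norm?}
\end{center}
\medskip

The answer comes from lattice sphere packing. We show that for $d\le7$, fixed $R<1$ and every star body $K$, the largest possible value of $\rho_R^K(X_V)$ is
\begin{equation}\label{answer}
(1+o(1))\Big(\frac{2\gamma_d}{\pi k}\Big)^{d/2}\qquad(k\to\infty),
\end{equation}
where $\gamma_d$ is Hermite's constant. In the plane this value is reached by $k/2$ vectors along each of three directions, and in $\R^7$ by $k/12$ vectors along each of the $28$ equiangular lines. As an upper bound, \eqref{answer} holds in every dimension. For $R\le1/2$, the best constant is independent of $K$ in every dimension, but in dimension $8$ it is strictly smaller than the one in~\eqref{answer}.

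The reason for the connection is simple. If the $v_j$ generate $\Z^d$ and satisfy a local limit theorem, then the largest atom of $X_V$ is governed by the determinant of the form $\sum_j\ip{v_j}{\xi}^2$. At a non-zero integer point $\xi$, at least $k$ of the terms are positive integers. So the form has minimum at least $k$ on $\Z^d\setminus\{0\}$, and Hermite's constant bounds its determinant from below. Three things remain to be shown: that arbitrary vectors, of very different sizes, do no better than this; that nothing is gained when the body covers many atoms; and that a densest lattice can be reached without loss.

The results are stated in Section~\ref{sec results} and compared with earlier work in Section~\ref{sec compare}. Sections~\ref{sec proof prop}, \ref{sec proof bounds} and~\ref{sec proof beta} treat the three points above, in that order.

\subsection*{Notations}
Hyperplanes pass through the origin. We write $|\cdot|_2$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\|t\|_\T$ for the distance from $t\in\R$ to $\Z$. For a compact set $S$, let $h_S(\xi)=\max_{x\in S}\ip x\xi$. For a set $H$, let $\dist_K(v,H)=\inf_{y\in H}\|v-y\|_K$, and abbreviate $\dist_{B_2^d}$ to $\dist_2$. The functional $\ip\cdot\xi$ maps a star body $K$ onto $[-h_K(\xi),h_K(\xi)]$, and therefore
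\begin{equation}\label{dist}
\dist_K(v,\xi^\perp)=\frac{|\ip v\xi|}{h_K(\xi)}\qquad(\xi\ne0).
\end{equation}
For a measure $\nu$ on $\R^d$ with finite second moment, let $Q_\nu(\xi)=\int\ip v\xi^2\,d\nu(v)$.

Hermite's constant is
\[
\gamma_d=\max_Q\ \min_{\xi\in\Z^d\setminus\{0\}}\frac{Q(\xi)}{(\det Q)^{1/d}},
\]
where $Q$ runs over the positive definite quadratic forms on $\R^d$. The sequence $\gamma_d^d$ is non-decreasing, and $\gamma_d\le d$. For $d\le8$ the maximising lattice is unique up to similarity, and it is the root lattice in the following table; see~\cite{Bli35,Vet80,CS99}.
\begin{equation}\label{table}
\begin{array}{c|cccccccc}
d&1&2&3&4&5&6&7&8\\ \hline
\text{root system }\Phi_d&A_1&A_2&A_3&D_4&D_5&E_6&E_7&E_8\\
\gamma_d^d&1&4/3&2&4&8&64/3&64&256
\end{array}
\end{equation}
Roots have squared length $2$. For $d=24$ the unique maximiser is the Leech lattice~\cite{CK09}.

\section{Statement of the main results}\label{sec results}
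\subsection{Vectors far from every hyperplane}
Throughout, $\eta$ has finite variance $\sigma^2$, and there is $c_\eta>0$ such that
\begin{equation}\label{growth}
\psi(t):=\big|\E\exp(i\pi t\eta)\big|\le\exp\big(-c_\eta\|t\|_\T^2\big)\qquad(t\in\R).
\end{equation}
Up to the value of $c_\eta$, \eqref{growth} is the condition used in~\cite[Theorem~2.1]{FGG15}. We speak of the \emph{lattice case} if, in addition, $\eta$ takes its values in a coset of $2\Z$. Uniform signs belong to this case, with $\sigma=1$. So does every non-constant lattice variable of finite variance, once it is scaled to have maximal span $2$.

\begin{defin}
A finite family $V$ is \emph{$(K,k)$-spread} if for every hyperplane $H$, at least $k$ indices $j$ satisfy $\dist_K(v_j,H)\ge1$. We put
\[
\HH_R^K(k)=\sup\big\{\rho_R^K(X_V)\ \big|\ V\text{ is }(K,k)\text{-spread}\big\},
\]
with no restriction on the number or the size of the vectors.
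\end{defin}

The upper bounds are obtained by passing to limit objects of the following kind.

\begin{defin}
A \emph{model} in dimension $d$ is a triple $(G,\nu,S)$. Here $G=\Z^r\times\R^{d-r}$ for some $0\le r\le d$, $\nu$ is a Borel measure on $G\setminus\{0\}$ with finite second moment, $S=-S$ is a non-empty compact convex set, possibly without interior points, and
\begin{equation}\label{model}
\nu\big\{v\ \big|\ \ip v\xi\ne0\text{ and }|\ip v\xi|\ge h_S(\xi)\big\}\ge1\qquad\text{for all }\xi\in\R^d\setminus\{0\}.
\end{equation}
In particular, $Q_\nu$ is positive definite. Let $m_G$ be the product of counting measure on $\Z^r$ and Lebesgue measure on $\R^{d-r}$. With a model and a radius $R$ we associate the numbers
\[
N=\sup_{x\in\R^d}m_G\Big(G\cap\big(x+\tfrac R2S\big)\Big),\qquad \Theta=\frac{N}{\sqrt{\det Q_\nu}}.
\]
\end{defin}

\begin{prop}\label{prop limit}
Fix $d$, $R$ and $\eta$. Let $k$ run through a sequence tending to infinity, let $K_k$ be star bodies, and let $V_k$ be $(K_k,k)$-spread. Suppose that $k^{d/2}\rho_R^{K_k}(X_{V_k})\to\theta\in(0,\infty]$. Then there is a model $(G,\nu,S)$ with
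\begin{equation}\label{theta}
\theta\le\Big(\frac2{\pi\sigma^2}\Big)^{d/2}\Theta.
\end{equation}
Moreover, along a subsequence there are $A_k\in GL_d(\R)$ such that the measures $\nu_k=\frac1k\sum_{v\in V_k}\delta_{A_kv}$ converge vaguely to $\nu$ on $\R^d\setminus\{0\}$, and
\begin{equation}\label{closed}
\limsup_k\nu_k(F)\le\nu(F)\qquad\text{for every closed }F\subseteq\R^d\text{ with }0\notin F.
\end{equation}
\end{prop}

Combining this with Minkowski's second theorem gives our first result.

\begin{thm}\label{thm hermite}
Fix $d\ge1$ and $R\ge0$. As $k\to\infty$, uniformly over all star bodies $K\subseteq\R^d$,
\[
\HH_R^K(k)\le(1+o(1))\,(\lfloor R\rfloor+1)^d\Big(\frac{2\gamma_d}{\pi\sigma^2k}\Big)^{d/2}.
\]
\end{thm}

\subsection{The sharp constant and the extremal families}

\begin{defin}
A measure $\nu$ on $\Z^d\setminus\{0\}$ with finite second moment is \emph{admissible} if it gives mass at least $1$ to the complement of every hyperplane. We put
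\[
\beta_d=\sup\big\{(\det Q_\nu)^{-1/d}\ \big|\ \nu\text{ is admissible}\big\}.
\]
\end{defin}

\begin{thm}\label{thm sharp}
Fix $d\ge1$. As $k\to\infty$, the following hold uniformly over all star bodies $K\subseteq\R^d$.
\begin{enumerate}
\item If $0\le R\le1/2$, then $\HH_R^K(k)\le(1+o(1))\big(2\beta_d/(\pi\sigma^2k)\big)^{d/2}$.
\item In the lattice case, $\HH_R^K(k)\ge(1-o(1))\big(2\beta_d/(\pi\sigma^2k)\big)^{d/2}$ for every $R\ge0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm beta}
We have $\beta_d\le\gamma_d$ for all $d$. In addition:
\begin{enumerate}
\item {\bf Equality up to dimension seven:} $\beta_d=\gamma_d$ for $1\le d\le7$.
\item {\bf Strict inequality:} $19/10\le\beta_8<\gamma_8=2$, and $\beta_{24}<\gamma_{24}$.
\item {\bf Linear growth:} $\beta_d\ge cd$ for all $d$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

The three theorems together yield~\eqref{answer}.

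\begin{cor}\label{cor main}
In the lattice case, for $d\le7$, fixed $0\le R<1$ and every star body $K\subseteq\R^d$,
\[
\lim_{k\to\infty}k^{d/2}\,\HH_R^K(k)=\Big(\frac{2\gamma_d}{\pi\sigma^2}\Big)^{d/2}.
\]
\end{cor}

Applying Theorem~\ref{thm hermite} to the body $(1+\eps)RK$ and Theorem~\ref{thm sharp} to the body $2RK$, we obtain the inverse formulation.

\begin{cor}\label{cor inverse}
Let $\eps>0$ and $k\ge k_0(d,\eta,\eps)$. Let $K$ be a star body and $R>0$. If
\[
\rho_R^K(X_V)\ge(1+\eps)\Big(\frac{2\gamma_d}{\pi\sigma^2k}\Big)^{d/2},
\]
then there is a hyperplane $H$ such that $\dist_K(v_j,H)<(1+\eps)R$ for more than $n-k$ indices $j$. The same holds with $\beta_d$ in place of $\gamma_d$ if the distance $(1+\eps)R$ is replaced by $2R$.
\end{cor}

Our last result describes the families which come close to the bound. Let
\[
M_d=\big\{w\in\R^d\ \big|\ \ip w\alpha\in\{-1,0,1\}\text{ for all }\alpha\in\Phi_d\big\}.
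\]
This finite set consists of $0$ and the minuscule weights of $\Phi_d$. Its points are at distance at least $1/\sqrt2$ from each other.

\begin{thm}\label{thm stable}
Let $2\le d\le7$, $0\le R\le1/2$ and $0<\eps<1/4$. There are $\delta>0$ and $k_0$, depending only on $d,\eta,\eps$, with the following property. Suppose that $k\ge k_0$, that $V$ is $(K,k)$-spread for a star body $K$, and that
\[
\rho_R^K(X_V)\ge(1-\delta)\Big(\frac{2\gamma_d}{\pi\sigma^2k}\Big)^{d/2}.
\]
Then there is $A\in GL_d(\R)$ such that:
\begin{enumerate}
\item All but at most $\eps k$ indices $j$ satisfy $\dist_2(Av_j,M_d)<\eps$.
\item If $n_w$ denotes the number of $j$ with $|Av_j-w|_2<\eps$, then
\[
\Big|\frac1k\sum_{w\in M_d}n_w\ip w\xi^2-\frac12|\xi|_2^2\Big|\le\eps|\xi|_2^2\qquad(\xi\in\R^d).
\]
\end{enumerate}
\end{thm}

\begin{remark}
For $d=2$ and $d=7$, the non-zero points of $M_d$ span $3$ and $28$ equiangular lines respectively. The corresponding forms $\ip w\cdot^2$ are linearly independent. So Part~(2) determines $n_w+n_{-w}$ up to $O(\eps k)$: it is $k/2$ for $d=2$, and $k/12$ for $d=7$.
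\end{remark}

\subsection{Comparing previous and new results}\label{sec compare}
The constant is left implicit in~\cite{Hal77} and~\cite{TV12}. An explicit one, due to Howard and Oskolkov, is quoted in~\cite[Theorem~1.9]{FJZ18}. In~\cite[Theorem~2.1]{FGG15}, the threshold for large $k$ is of the form $(C(\eta)\kappa(K))^d(d/k)^{d/2}$ and the $K$-distance is $\omega_2(K)R$. Here $\kappa(K)$ involves the quasi-triangle constant of $K$ and the ratio of its Lebesgue and Gaussian measures, and $\omega_2(K)$ is the least $t$ with $B_2^d\subseteq tK$. Corollary~\ref{cor inverse} shows that for symmetric $K$, finite variance and large $k$, neither parameter is needed. On the other hand, Theorems~\ref{thm sharp}(2) and~\ref{thm beta}(3) show that the factor $d^{d/2}$ is needed, even for atoms.

For atoms and uniform signs, the best earlier bound that we know is that of Ferber, Jain and Zhao~\cite[Theorem~1.11]{FJZ18}. It is sharp in terms of the number of disjoint bases in $V$. If every hyperplane misses at least $k$ of the vectors, it gives $\sup_x\p(X_V=x)\le(1+o(1))(2d/\pi k)^{d/2}$. By compactness of the sphere, such a family is $(tB_2^d,k)$-spread for some $t>0$. Hence Theorem~\ref{thm sharp} with $R=0$ replaces the $d$ inside the bracket by its optimal value $\beta_d$. For $d=7$ this divides the bound by about $113$.

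Asymptotically optimal bounds in dimension one, for summands with different distributions, are studied in~\cite{Kur26}. The extremal problem defining $\beta_d$ has a relative in graph theory. If the $v_j$ are the columns of a reduced oriented incidence matrix of a multigraph, then our hypothesis says that the graph is $k$-edge-connected, and the determinant counts spanning trees. The least possible count was studied by Ok and Thomassen~\cite{OT17}. For the relation between the connectivity of a graph and the minimum of its cut lattice, see~\cite{BHN97}.

\begin{remark}
The bounds of~\cite{FGG15,FJZ18} are explicit for finite $k$. Our error terms come from compactness, with $d$ fixed, and we give no rate. We do not determine $\beta_d$ for $d\ge8$; in particular we do not know whether $\beta_8=19/10$. For $d\ge8$ and $1/2<R<1$, we only place the best constant in the lattice case between the expressions with $\beta_d$ and with $\gamma_d$. For $R\ge1$ and $d\ge2$, we do not claim that Theorem~\ref{thm hermite} is sharp.
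\end{remark}

\section{Proof of Proposition~\ref{prop limit}}\label{sec proof prop}

For $J\subseteq\{1,\dots,n\}$ put $f_J(\xi)=\sum_{j\in J}\|\ip{v_j}\xi\|_\T^2$, and write $f$ when $J$ consists of all indices. We have
\begin{equation}\label{f}
f_J(\xi\pm\zeta)\le2f_J(\xi)+2f_J(\zeta),\qquad\big|\E\exp(i\pi\ip{X_V}\xi)\big|\le e^{-c_\eta f(\xi)}.
\end{equation}
Applying one invertible linear map to both $V$ and $K$ changes neither $\rho_R^K(X_V)$ nor the property of being spread. We start with a standard estimate, of the kind used in~\cite{Ess66}.

\begin{lem}\label{lem line}
Let $\lambda>0$, let $a_j,b_j$ be finitely many real numbers, and suppose that $T^2:=\sum_j\min\{a_j^2,1\}>0$. Then
\[
\int_0^1\exp\Big(-\lambda\sum_j\|a_jt+b_j\|_\T^2\Big)dt\le\frac2T\sqrt{\frac\pi\lambda}.
\]
\end{lem}

\begin{proof}
Discard the terms with $a_j=0$ and put $p_j=T^2/\min\{a_j^2,1\}$, so that $\sum_j1/p_j=1$. By periodicity,
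\[
\int_0^1\exp\big(-\lambda p_j\|a_jt+b_j\|_\T^2\big)dt\le\frac{\lceil|a_j|\rceil}{|a_j|}\sqrt{\frac\pi{\lambda p_j}}\le\frac2T\sqrt{\frac\pi\lambda}.
\]
Now apply H\"older's inequality with exponents $p_j$.
\end{proof}

The next lemma improves on the bound $O(k^{-d/2})$ when the projections of the vectors on some direction live on different scales. Estimate~\eqref{TV} in its proof follows the argument of~\cite{TV12}.

\begin{lem}\label{lem scales}
Let $0<\delta\le1/2$ and $k\ge d/\delta$, and let $V$ be $(K,k)$-spread. Suppose that $\zeta\in\R^d$ satisfies $|\ip{v_j}\zeta|>k^{-1/2}$ for at most $(1-\delta)k$ indices $j$. Then
\[
\rho_R^K(X_V)^2\sum_{j=1}^n\min\{\ip{v_j}\zeta^2,1\}\le C(d,R,\eta)\,(\delta k)^{-d}.
\]
\end{lem}

\begin{proof}
Denote the sum by $T^2$; we may assume that $T>0$. By John's theorem we may also assume that $B_2^d\subseteq\conv K\subseteq\sqrt d\,B_2^d$. Then $V$ is $(B_2^d,k)$-spread, by~\eqref{dist}.

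Let $I$ be the set of $j$ with $|\ip{v_j}\zeta|\le k^{-1/2}$. For every hyperplane, at least $\delta k$ of the vectors indexed by $I$ are at Euclidean distance at least $1$ from it. Taking the hyperplane $\zeta^\perp$ shows that $|\zeta|_2\le1$. Put $\ell=\lfloor\delta k/d\rfloor\ge\delta k/(2d)$. We can greedily choose disjoint sets $J_1,\dots,J_\ell\subseteq I$, each of which indexes $d$ vectors $w_1,\dots,w_d$ with
\[
\dist_2\big(w_i,\spn\{w_1,\dots,w_{i-1}\}\big)\ge1\qquad(1\le i\le d).
\]
Let $J$ be their union. We claim that for $\lambda>0$,
\begin{equation}\label{TV}
\int_{2B_2^d}e^{-\lambda f_J}\le\prod_{m=1}^\ell\Big(\int_{2B_2^d}e^{-\lambda\ell f_{J_m}}\Big)^{1/\ell}\le\Big(8\sqrt{\frac\pi{\lambda\ell}}\Big)^d.
\end{equation}
The first inequality is H\"older's. For the second, fix $m$ and use the orthonormal basis obtained from $w_1,\dots,w_d$ by the Gram-Schmidt process. Then $\ip{w_i}\xi$ depends only on $\xi_1,\dots,\xi_i$, and the coefficient of $\xi_i$ is at least $1$. Enlarge the domain to $[-2,2]^d$, integrate in the order $\xi_d,\dots,\xi_1$, and apply Lemma~\ref{lem line} with a single term on each unit interval.

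Since $J\subseteq I$ and $|J|\le k$, we have $f_J(t\zeta)\le1$ for $t\in[0,1]$. Thus $f_J(\xi)\le2f(\xi+t\zeta)+2$ by~\eqref{f}, that is,
\begin{equation}\label{split}
f(\xi+t\zeta)\ge\tfrac12f(\xi+t\zeta)+\tfrac14f_J(\xi)-\tfrac12.
\end{equation}
Esseen's inequality~\cite[Lemma~7.17]{TV06} says that a random vector $X$ lies in a given Euclidean ball of radius $R\sqrt d$ with probability at most $C(d,R)\int_{B_2^d}|\E\exp(i\pi\ip X\xi)|\,d\xi$. As $B_2^d\subseteq2B_2^d+t\zeta$ for all $t\in[0,1]$, it follows from~\eqref{f} and~\eqref{split} that
\begin{align*}
\rho_R^K(X_V)&\le C(d,R)\int_{2B_2^d}\int_0^1e^{-c_\eta f(\xi+t\zeta)}\,dt\,d\xi\\
&\le C(d,R)\,e^{c_\eta/2}\int_{2B_2^d}e^{-c_\eta f_J(\xi)/4}\int_0^1e^{-c_\eta f(\xi+t\zeta)/2}\,dt\,d\xi.
\end{align*}
By Lemma~\ref{lem line} the inner integral is at most $C(\eta)/T$, and~\eqref{TV} finishes the proof.
\end{proof}

It follows that a family whose small ball probability has order $k^{-d/2}$ lives on a single scale, after a linear change of coordinates.

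\begin{lem}\label{lem position}
Fix $d,R,\eta$ and $\theta_0>0$. There are a constant $C_1$ and, for each $\delta\in(0,1/2]$, constants $b_\delta>0$ and $k_\delta$, with the following property. Let $k$ be sufficiently large, let $V$ be $(K,k)$-spread, and suppose that $\rho_R^K(X_V)\ge\theta_0k^{-d/2}$. Then, after one invertible linear map is applied to $V$ and $K$:
\begin{enumerate}
\item[(a)] $K\subseteq B_2^d$;
\item[(b)] $\sum_j\min\{|v_j|_2^2,k\}\le C_1k$;
\item[(c)] for every $\delta$ with $k\ge k_\delta$ and every $\xi\ne0$, at least $(1-\delta)k$ indices $j$ satisfy $|\ip{v_j}\xi|\ge\max\{b_\delta|\xi|_2,h_K(\xi)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0<s\le1$, let $a_s(\xi)$ be the $\lceil sk\rceil$-th largest of the numbers $|\ip{v_j}\xi|$. At least $sk$ of these numbers are at least $a_s(\xi)$, and fewer than $sk$ exceed it. The function $a_s$ is continuous and absolutely homogeneous, it is non-increasing in $s$, and $a_s\ge h_K$ by~\eqref{dist}.

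Let $\xi\ne0$ and $k\ge d/\delta$. Lemma~\ref{lem scales} applies to $\zeta=\xi/(\sqrt k\,a_{1-\delta}(\xi))$ and gives
\begin{equation}\label{moment}
\sum_{j=1}^n\min\Big\{\frac{\ip{v_j}\xi^2}{k\,a_{1-\delta}(\xi)^2},1\Big\}\le B_\delta:=C(d,R,\eta)\,\theta_0^{-2}\delta^{-d}.
\end{equation}
Keep only the $\lceil\delta k\rceil$ largest terms. If also $k>B_\delta/\delta$, we conclude that
\begin{equation}\label{quantiles}
a_\delta(\xi)\le\sqrt{B_\delta/\delta}\;a_{1-\delta}(\xi).
\end{equation}

Let $D=\{\xi\mid a_{1/2}(\xi)\le1\}$, which is a star body, and put $s=1/(2d+2)$. Counting the indices for which $|\ip{v_j}{\xi_i}|>a_s(\xi_i)$ for some $i$, and then using~\eqref{quantiles} with $\delta=s$, we get
\[
a_{1/2}(\xi_0+\dots+\xi_d)\le\sum_{i=0}^da_s(\xi_i)\le C_0\sum_{i=0}^da_{1/2}(\xi_i),\qquad C_0=\sqrt{B_s/s}.
\]
By Carath\'eodory's theorem, $\conv D\subseteq C_0D$. By John's theorem we can therefore choose the linear map so that
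\[
\frac{|\xi|_2}{C_0\sqrt d}\le a_{1/2}(\xi)\le|\xi|_2\qquad(\xi\in\R^d).
\]
Now (a) holds because $h_K\le a_{1/2}$. For (b), take $\delta=1/2$ in~\eqref{moment} and sum over the coordinate vectors $\xi$. For (c), note that $a_{1-\delta}\ge h_K$ and that $a_{1-\delta}\ge\sqrt{\delta/B_\delta}\;a_{1/2}$ by~\eqref{quantiles}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop limit}]
\emph{Construction of the model.} Put each pair $(V_k,K_k)$ in the position given by Lemma~\ref{lem position}, with some $\theta_0<\theta$, and let $\nu_k=\frac1k\sum_{v\in V_k}\delta_v$. By (b),
\begin{equation}\label{tail}
\nu_k\{|v|_2\ge t\}\le C_1/\min\{t^2,k\}\qquad(t>0).
\end{equation}
Pass to a subsequence along which $\nu_k$ converges vaguely on $\R^d\setminus\{0\}$ to a measure $\nu$, and $\conv K_k$ converges in the Hausdorff metric to a set $S$. The latter is possible by (a). By (b), $\nu$ has finite second moment. Vague convergence gives~\eqref{closed} for compact $F$, and~\eqref{tail} extends it to closed $F$.

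Fix $\xi\ne0$. By (c) and~\eqref{closed}, for all $\delta\in(0,1/2]$ and $\eps>0$,
\[
\nu\big\{v\ \big|\ |\ip v\xi|\ge\max\{b_\delta|\xi|_2,\,h_S(\xi)-\eps\}\big\}\ge1-\delta.
\]
These sets have finite measure. Letting $\eps\to0$ and then $\delta\to0$ proves~\eqref{model}. Consider the group
\[
L=\big\{\xi\in\R^d\ \big|\ \ip v\xi\in\Z\text{ for all }v\in\supp\nu\big\}.
\]
By~\eqref{model}, $Q_\nu\ge1$ on $L\setminus\{0\}$, so $L$ is discrete. After one more linear map, the same for all $k$, we may assume that $L=\Z^r\times\{0\}$. Then $\nu$ is supported on $G=\Z^r\times\R^{d-r}$, and $(G,\nu,S)$ is a model. It remains to prove~\eqref{theta}.

\smallskip
\emph{The characteristic function.} Let $f_k$ be the function $f$ associated with $V_k$, and put
\[
\Psi_k(\xi)=\prod_{v\in V_k}\psi(\ip v\xi)\le e^{-c_\eta f_k(\xi)}.
\]
Call $\chi$ a cutoff if it is a continuous function from $\R^d$ to $[0,1]$ with compact support in $\R^d\setminus\{0\}$. For every cutoff,
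\begin{equation}\label{cutoff}
\frac{f_k(\xi)}k\ge\int\chi(v)\|\ip v\xi\|_\T^2\,d\nu_k(v)\longrightarrow\int\chi(v)\|\ip v\xi\|_\T^2\,d\nu(v),
\end{equation}
and the convergence is locally uniform in $\xi$, by equicontinuity. If $\xi\notin L$, the limit is positive for a suitable $\chi$. Consequently,
\begin{equation}\label{minor}
k^{d/2}\Psi_k\to0\quad\text{uniformly on compact sets disjoint from }L.
\end{equation}

Next choose a cutoff for which the form $\int\chi(v)\ip v\xi^2d\nu(v)$ is positive definite. For small $\xi$ we have $\|\ip v\xi\|_\T=|\ip v\xi|$ on $\supp\chi$. Hence there are $b,\eps_0>0$ such that, for large $k$,
\begin{equation}\label{quadratic}
f_k(\xi)\ge bk|\xi|_2^2\qquad(|\xi|_2\le\eps_0).
\end{equation}
Let $U$ be any closed ball of diameter $\eps_0$, and let $\xi_0$ minimise $f_k$ on $U$. For $\xi\in U$, \eqref{f} and~\eqref{quadratic} give $4f_k(\xi)\ge f_k(\xi-\xi_0)\ge bk|\xi-\xi_0|_2^2$. Therefore
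\begin{equation}\label{local}
k^{d/2}\int_U\Psi_k\le C_2,
\end{equation}
with $C_2$ independent of $k$ and $U$.

Finally, $\log\psi(t)=-\pi^2\sigma^2t^2/2+o(t^2)$ as $t\to0$. So for each $u\in\R^d$ and each cutoff $\chi$,
\[
\Psi_k\Big(\frac u{\sqrt k}\Big)\le\prod_{v\in V_k,\ \chi(v)>0}\psi\Big(\frac{\ip vu}{\sqrt k}\Big)^{\chi(v)}\longrightarrow\exp\Big(-\frac{\pi^2\sigma^2}2\int\chi(v)\ip vu^2\,d\nu(v)\Big).
\]
Letting $\chi$ increase to $1$ shows that $\limsup_k\Psi_k(u/\sqrt k)\le\exp(-\pi^2\sigma^2Q_\nu(u)/2)$. By Fatou's lemma, with the domination provided by~\eqref{quadratic},
\begin{equation}\label{major}
\limsup_kk^{d/2}\int_{\eps_0B_2^d}\Psi_k\le\int_{\R^d}e^{-\pi^2\sigma^2Q_\nu(u)/2}\,du=\Big(\frac2{\pi\sigma^2}\Big)^{d/2}\frac1{\sqrt{\det Q_\nu}}.
\end{equation}

\smallskip
\emph{A test function.} For $\phi\in C_c^\infty(\R^d)$, let $P\phi(y)=\int_G\phi(y+g)\,dm_G(g)$. This is a smooth $G$-invariant function. Fix $\tau>0$. For small $\eps>0$, every translate of $\frac R2S+\eps B_2^d$ meets $G$ in a set of measure at most $N+\tau$. Indeed, otherwise we could let $\eps\to0$, use compactness of $\R^d/G$ to make the translation vectors converge, and obtain a translate of $\frac R2S$ of measure at least $N+\tau$.

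Hence there is a non-negative $\phi_0\in C_c^\infty$ which equals $1$ on a neighbourhood of $\frac R2S$ and satisfies $P\phi_0\le N+\tau$. Take a non-negative $\phi_1\in C_c^\infty$ which is positive on $[0,1]^d$, and set
\[
\phi=\phi_0+(N+\tau-P\phi_0)\frac{\phi_1}{P\phi_1}.
\]
Then $\phi\in C_c^\infty$, $\phi\ge\phi_0$, and $P\phi$ is the constant $N+\tau$. The values on $L$ of the transform $\widehat\phi(\xi)=\int\phi(y)e^{-2\pi i\ip y\xi}dy$ are the Fourier coefficients of $P\phi$ on $\R^d/G=\R^r/\Z^r$. So $\widehat\phi$ vanishes on $L\setminus\{0\}$, and $|\widehat\phi|\le\widehat\phi(0)=N+\tau$. For large $k$ we have $\phi\ge1$ on $\frac R2K_k$, and Fourier inversion gives
\[
\rho_R^{K_k}(X_{V_k})\le\sup_x\E\,\phi\Big(\frac{X_{V_k}-x}2\Big)\le\int_{\R^d}|\widehat\phi|\,\Psi_k.
\]

Multiply by $k^{d/2}$ and consider the region $|\xi|_2\ge\eps_0$. By~\eqref{local} and the rapid decay of $\widehat\phi$, the part outside a large ball contributes as little as we wish, uniformly in $k$. By~\eqref{local} again, so do small neighbourhoods of the finitely many points of $L\setminus\{0\}$ in that ball, since $\widehat\phi$ vanishes at these points. The contribution of the rest of the region tends to $0$ by~\eqref{minor}. Thus~\eqref{major} yields
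\[
\theta\le\Big(\frac2{\pi\sigma^2}\Big)^{d/2}\frac{N+\tau}{\sqrt{\det Q_\nu}},
\]
and we let $\tau\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm hermite} and Theorem~\ref{thm sharp}}\label{sec proof bounds}

Let $(G,\nu,S)$ be a model, and write $Q=Q_\nu$ and $L=\Z^r\times\{0\}$. For $\xi\in L$ the numbers $\ip v\xi$, $v\in G$, are integers. So~\eqref{model} implies
\begin{equation}\label{Q large}
\sqrt{Q(\xi)}\ge h_S(\xi)\quad(\xi\in\R^d),\qquad\sqrt{Q(\xi)}\ge\max\{1,\lceil h_S(\xi)\rceil\}\quad(\xi\in L\setminus\{0\}).
\end{equation}
In dimension zero we use the conventions $\gamma_0=\beta_0=N=\Theta=\det Q=1$.

\begin{lem}\label{lem minkowski}
Every model satisfies $\Theta\le(\lfloor R\rfloor+1)^d\gamma_d^{d/2}$.
\end{lem}

\begin{proof}
Let $Q_r$ be the restriction of $Q$ to $\R^r\times\{0\}$. Minkowski's second theorem for quadratic forms~\cite[Chapter~VIII]{Cas59} provides linearly independent $\xi_1,\dots,\xi_r\in L$ with $\prod_{i\le r}Q(\xi_i)\le\gamma_r^r\det Q_r$. For $i>r$, let $\xi_i$ minimise $Q$ on $e_i+\spn\{e_1,\dots,e_{i-1}\}$. Then $\prod_{i>r}Q(\xi_i)=\det Q/\det Q_r$, and so
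\begin{equation}\label{product}
\prod_{i=1}^dQ(\xi_i)\le\gamma_r^r\det Q\le\gamma_d^d\det Q.
\end{equation}

On a translate of $\frac R2S$, the functional $\ip\cdot{\xi_i}$ ranges over an interval of length $Rh_S(\xi_i)$. For $g\in G$, the numbers $\ip g{\xi_i}$ with $i\le r$ are integers, and they determine the component of $g$ in $\Z^r$. When this component is fixed, the numbers $\ip g{\xi_i}$ with $i>r$ are affine coordinates on $\R^{d-r}$ with Jacobian $1$. Hence
\[
N\le\prod_{i\le r}\big(\lfloor Rh_S(\xi_i)\rfloor+1\big)\prod_{i>r}Rh_S(\xi_i).
\]
Put $s=\lfloor R\rfloor+1$. We claim that the $i$-th factor is at most $s\sqrt{Q(\xi_i)}$. For $i>r$ this is clear from~\eqref{Q large}. For $i\le r$, let $m=\max\{1,\lceil h_S(\xi_i)\rceil\}$. Then $Rh_S(\xi_i)$ is strictly smaller than the integer $sm$, so the factor is at most $sm\le s\sqrt{Q(\xi_i)}$. The lemma now follows from~\eqref{product}.
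\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm hermite}]
If the theorem fails, there is a sequence as in Proposition~\ref{prop limit} with $\theta>(\lfloor R\rfloor+1)^d(2\gamma_d/(\pi\sigma^2))^{d/2}$. This contradicts~\eqref{theta} and Lemma~\ref{lem minkowski}.
\end{proof}

For $R\le1/2$ we show that covering more than one atom costs a whole dimension.

\begin{lem}\label{lem project}
Let $0\le R\le1/2$. Every model in dimension $d\ge1$ satisfies $\Theta\le\beta_d^{d/2}$. If $\Theta>\beta_{d-1}^{(d-1)/2}$, then $G=\Z^d$ and $N=1$.
\end{lem}

\begin{proof}
Adding a unit mass at $e_d$ to an admissible measure on $\Z^{d-1}$ shows that $\beta_{d-1}^{d-1}\le\beta_d^d$. If $G=\Z^d$ and $N=1$, then $\nu$ is admissible and $\Theta=(\det Q)^{-1/2}\le\beta_d^{d/2}$. By induction on $d$, it suffices in all other cases to find a model in dimension $d-1$ with $\Theta'\ge\Theta$.

There are two cases. The first is $r<d$. The second is $r=d$ and $N\ge2$. In the second case $RS=\frac R2S-\frac R2S$ contains a non-zero integer vector, and hence a primitive one. After applying an element of $GL_d(\Z)$, we may then assume that $e_d\in RS$.

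In both cases, project $G$, $\nu$ and $S$ onto the first $d-1$ coordinates, and discard any mass at the origin. Restricting~\eqref{model} to $\xi\perp e_d$ shows that the result is a model. Denote its data by $Q'$, $N'$ and $\Theta'$. Let $t$ be the largest number with $te_d\in S$, and let $\xi^*$ minimise $Q$ on $\{\xi\mid\ip{e_d}\xi=1\}$. By~\eqref{Q large},
\[
\sqrt{\det Q/\det Q'}=\sqrt{Q(\xi^*)}\ge h_S(\xi^*)\ge t.
\]
Every chord of $\frac R2S$ parallel to $e_d$ has length at most $Rt$. In the first case this gives $N\le RtN'$. In the second case $Rt\ge1$, and $N\le(Rt+1)N'\le2RtN'$. Either way $N\le tN'$, and so $\Theta\le\Theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sharp}]
\emph{Proof of Part~(1).} Argue as for Theorem~\ref{thm hermite}, with Lemma~\ref{lem project} in place of Lemma~\ref{lem minkowski}.

\emph{Proof of Part~(2).} An admissible measure has finite mass. Restricting it to a large finite set and multiplying by a constant close to $1$, we see that finitely supported measures suffice in the definition of $\beta_d$. Fix such a measure $\nu$. By compactness of the sphere, there is $b>0$ such that $\nu\{z\mid|\ip z\xi|>b\}\ge1$ for all unit vectors $\xi$. Choose $t$ with $K\subseteq tbB_2^d$, and let $V$ consist of $\lceil k\nu(\{z\})\rceil$ copies of $tz$ for each $z\in\supp\nu$. By~\eqref{dist}, $V$ is $(K,k)$-spread.

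The law of $Y_k=(X_V-\E X_V)/(2t)$ does not depend on $K$. In the lattice case it is supported on a coset of $\Z^d$. By the central limit theorem, $Y_k/\sqrt k$ converges in law to a centred Gaussian vector $Y$ with covariance form $\sigma^2Q_\nu/4$. The cube $\sqrt k\,[-\eps,\eps]^d$ contains $(1+o(1))(2\eps\sqrt k)^d$ points of the coset, so
\[
\liminf_kk^{d/2}\max_y\p(Y_k=y)\ge(2\eps)^{-d}\,\p\big(Y\in[-\eps,\eps]^d\big).
\]
As $\eps\to0$, the right side tends to the density of $Y$ at the origin, which is $(2/(\pi\sigma^2))^{d/2}(\det Q_\nu)^{-1/2}$. Since $\rho_R^K(X_V)\ge\max_y\p(Y_k=y)$, it remains to take the supremum over $\nu$.
\end{proof}

\section{Proof of Theorem~\ref{thm beta} and Theorem~\ref{thm stable}}\label{sec proof beta}

We first record what equality in $\beta_d\le\gamma_d$ requires.

\begin{lem}\label{lem equality}
We have $\beta_d\le\gamma_d$, and the supremum defining $\beta_d$ is attained. Suppose that $\nu$ is admissible and $\det Q_\nu\le\gamma_d^{-d}$. Then $Q_\nu$ attains Hermite's constant, its minimum on $\Z^d\setminus\{0\}$ is $1$, and $\ip v\xi\in\{-1,0,1\}$ for all $v\in\supp\nu$ and all $\xi\in\Z^d$ with $Q_\nu(\xi)=1$.
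\end{lem}

\begin{proof}
For admissible $\nu$ and $\xi\in\Z^d\setminus\{0\}$,
\begin{equation}\label{basic}
Q_\nu(\xi)\ge\nu\{v\mid\ip v\xi\ne0\}\ge1.
\end{equation}
Hence $1\le\min_{\Z^d\setminus\{0\}}Q_\nu\le\gamma_d(\det Q_\nu)^{1/d}$, and so $\beta_d\le\gamma_d$. If $\det Q_\nu\le\gamma_d^{-d}$, both inequalities in this chain are equalities. If $Q_\nu(\xi)=1$, then equality in~\eqref{basic} forces $|\ip v\xi|\le1$ on $\supp\nu$.

Now let $\nu_m$ be admissible measures with $\det Q_{\nu_m}\to\beta_d^{-d}$. The forms $Q_{\nu_m}$ have minimum at least $1$ and bounded determinant. By Mahler's compactness theorem~\cite[Chapter~V]{Cas59}, after applying elements of $GL_d(\Z)$ and passing to a subsequence, they converge to a form $Q$. The second moments of the $\nu_m$ are then bounded. So a further subsequence converges in total variation to a measure $\nu$, which is admissible. By Fatou's lemma $Q_\nu\le Q$, and hence $\det Q_\nu\le\beta_d^{-d}$.
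\end{proof}

In the constructions below, any mass placed at the origin is discarded.

\begin{proof}[Proof of Theorem~\ref{thm beta}]
\emph{Proof of Part~(1).} We use the classical coordinates~\cite[Chapter~4]{CS99} in which the lattice $E_7$ is
\[
\Big\{y\in\Z^8\cup\big(\Z+\tfrac12\big)^8\ \Big|\ y_1+\dots+y_8=0\Big\}.
\]
The $28$ functionals $y_p+y_q$, $p<q$, take integer values on it.

Let $y\ne0$ be any real vector with coordinate sum zero, and let $m\le6$ be the number of its zero coordinates. If $y_p+y_q=0$, then $y_p$ and $y_q$ are both zero or have opposite signs. The number of such pairs is at most $\binom m2+\lfloor(8-m)^2/4\rfloor$, which equals $16,12,10,9,10,12,16$ for $m=0,\dots,6$. So at least $12$ of the functionals are non-zero at $y$. Also,
\[
\sum_{p<q}(y_p+y_q)^2=6|y|_2^2.
\]

For $d\le7$, the Dynkin diagram of $\Phi_d$ is a subdiagram of that of $E_7$. Let $\alpha_1,\dots,\alpha_d$ be the corresponding simple roots. Define $z_{pq}\in\Z^d$ by
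\[
\ip{z_{pq}}\xi=y_p+y_q,\qquad\text{where }y=\sum_{i=1}^d\xi_i\alpha_i,
\]
and let $\nu=\frac1{12}\sum_{p<q}\delta_{z_{pq}}$. By the previous paragraph, $\nu$ is admissible and $Q_\nu(\xi)=\frac12|y|_2^2$. Thus the matrix of $Q_\nu$ is half the Cartan matrix of $\Phi_d$. For $d=1,\dots,7$ the Cartan matrices have determinants $2,3,4,4,4,3,2$. Comparing with~\eqref{table}, we find $\det Q_\nu=\gamma_d^{-d}$.

\emph{Proof of Part~(2).} The roots of $E_8$ which lie in a hyperplane form a simply laced root system of rank at most $7$. An irreducible simply laced system of rank $m\le7$ has at most $18m$ roots. So at least $240-126=114$ roots lie outside the hyperplane. Give each root mass $1/114$. Since $\sum_\alpha\ip\alpha\xi^2=60|\xi|_2^2$, the associated form is $\frac{10}{19}|\xi|_2^2$. A linear map of determinant $1$ takes the lattice $E_8$ to $\Z^8$, and therefore $\beta_8\ge19/10$.

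Now let $d\in\{8,24\}$, and let $\Lambda$ be the $E_8$ or the Leech lattice. It is self-dual, its minimal squared length $m$ is $2$ or $4$ respectively, and its minimal vectors form a spherical $4$-design~\cite{CS99}. Suppose that $\beta_d=\gamma_d$. By Lemma~\ref{lem equality} and the uniqueness of the densest lattice, there is a non-zero $w\in\Lambda^*=\Lambda$ with $\ip w\alpha\in\{-1,0,1\}$ for every minimal vector $\alpha$. The averages of $\ip w\alpha^2$ and $\ip w\alpha^4$ over the minimal vectors are then equal, that is,
\[
\frac{m|w|_2^2}d=\frac{3m^2|w|_2^4}{d(d+2)}.
\]
So $|w|_2^2=(d+2)/(3m)$, which is $5/3$ or $13/6$. This is impossible, because $|w|_2^2$ is an integer.

\emph{Proof of Part~(3).} We use Gallager's low-density parity-check codes~\cite[Chapter~2]{Gal63}. There is $\delta_0>0$ such that for every sufficiently large multiple $n$ of $6$, there is an $(n/2)\times n$ zero-one matrix with six ones in each row, whose kernel over $\mathbb F_2$ has no non-zero vector of weight less than $\delta_0n$.

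Since $\beta_d\ge1$, we may assume that $d$ is large. Take such a matrix with $2d\le n\le2d+5$. Its real rank is at most $n/2\le n-d$. Select a basis of its real row space from among the rows, and add coordinate vectors until there are $n-d$ independent vectors. Let $W\subseteq\R^n$ be their orthogonal complement, so that $\dim W=d$. As $W$ is rational, the lattices $W\cap\Z^n$ and $W^\perp\cap\Z^n$ have the same covolume. By Hadamard's inequality, the square of this covolume is at most $6^{n-d}\le6^{d+5}$.

Every non-zero $y\in W$ has at least $\delta_0n$ non-zero coordinates. Indeed, the vectors of $W$ which vanish outside the support of $y$ form a non-zero rational subspace. This subspace contains a primitive integer vector, whose reduction modulo $2$ is a non-zero element of the binary kernel.

Let $y^{(1)},\dots,y^{(d)}$ be a basis of $W\cap\Z^n$, and put $z_j=(y_j^{(1)},\dots,y_j^{(d)})\in\Z^d$ for $j\le n$. Then $\nu=(\delta_0n)^{-1}\sum_j\delta_{z_j}$ is admissible, and the matrix of $\delta_0nQ_\nu$ is the Gram matrix of the basis. Hence
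\[
\beta_d\ge(\det Q_\nu)^{-1/d}\ge\delta_0n\,6^{-1-5/d}\ge cd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm stable}]
By monotonicity in $R$ we may take $R=1/2$. If the theorem fails for some $\eps$, there is a sequence of counterexamples $V_k$ as in Proposition~\ref{prop limit}, with $\theta\ge(2\gamma_d/(\pi\sigma^2))^{d/2}$. By~\eqref{theta} and~\eqref{table}, the resulting model satisfies
\[
\Theta\ge\gamma_d^{d/2}>\gamma_{d-1}^{(d-1)/2}\ge\beta_{d-1}^{(d-1)/2}.
\]
Lemma~\ref{lem project} gives $G=\Z^d$ and $N=1$. So $\nu$ is admissible and $\det Q_\nu\le\gamma_d^{-d}$. By Lemma~\ref{lem equality} and the uniqueness of the densest lattice, there is a linear map $T$ which takes $\Z^d$ onto the root lattice of $\Phi_d$ and satisfies $|T\xi|_2^2=2Q_\nu(\xi)$.

Apply the inverse transpose of $T$ to $\nu$ and to all the $\nu_k$. Then $Q_\nu(\xi)=\frac12|\xi|_2^2$, and by Lemma~\ref{lem equality} the measure $\nu$ is supported on $M_d\setminus\{0\}$. The set $F=\{v\mid\dist_2(v,M_d)\ge\eps\}$ is closed and avoids the origin, so $\nu_k(F)\to0$ by~\eqref{closed}. For $w\in M_d\setminus\{0\}$, the closed ball of radius $\eps$ about $w$ contains no other point of $M_d$. Vague convergence therefore gives $n_w/k\to\nu(\{w\})$. Thus both conclusions of the theorem hold for all large $k$ in the subsequence, which is a contradiction.
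\end{proof}

\end{document}
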